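\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\cP}{\mathcal{P}}

\title{Estimating Epistemic Variance by Influence Functions:\\ A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The part of a wide neural network's variance that is due to its training data can be estimated from an influence function. Huang, Lam and Zhang computed this function in closed form and showed that the resulting estimator is strongly consistent. In this paper, we give a short proof of both statements with no additional hypothesis. The formula comes from differentiating one finite-dimensional linear system. Consistency comes from the fact that the linearization error is locally Lipschitz, and holds for an arbitrary statistical functional satisfying their hypotheses. We use no functional delta method, no central limit theorem and no prior result on influence functions of kernel methods. We also avoid a uniform convergence claim in the original proof, which we show is not implied by the differentiability hypothesis alone.
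\end{abstract}

\section{Introduction}

The prediction of a trained network is random because both the training procedure and the training data are random. Huang, Lam and Zhang \cite{HLZ} separate these two sources of epistemic uncertainty. The first can be measured by retraining. The second is harder to measure, since only one dataset is available. Their main result addresses it in the neural tangent kernel (NTK) regime, and has two parts:
\begin{enumerate}
\item \emph{Closed form:} The influence function of the predictor at the empirical distribution is an explicit expression in the NTK Gram matrix \cite[Theorem 4.1]{HLZ}.
\item \emph{Strong consistency:} Its mean square over the $n$ data points differs from $n$ times the variance of the predictor by a quantity that vanishes almost surely \cite[Theorem 4.2]{HLZ}.
\end{enumerate}
We regard this pair as the main result because it accounts for most of the mathematical work in \cite{HLZ}. The other theorems there follow directly from conditioning and from the distribution of a Gaussian sample variance; see Section \ref{sec:other}.

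In this work, we prove the pair again by more elementary means. Our contributions are these:\\
(1) We derive the closed form by recognizing the influence function as the negative residual of a second ridge regression.\\
(2) We derive strong consistency from a Lipschitz bound and convergence at fixed points $z$. Beyond basic integration theory, the only inputs are the strong law of large numbers, the Glivenko--Cantelli theorem and the Efron--Stein inequality.

\medskip\noindent\textbf{Related Work.}
The estimator is Jaeckel's infinitesimal jackknife \cite{Jaeckel}. Consistency of jackknife estimators under continuous differentiability is developed in \cite{Shao,ShaoTu}, and the proof in \cite{HLZ} is in that tradition. From that proof we keep the comparison with the centered population influence function, and the diagonal choice of a step size. Influence functions of kernel methods are obtained from the first-order condition in \cite{CS,DHS}. We start from the same condition, but need it only in finite dimensions. Hable \cite{Hable1,Hable2} proves asymptotic normality and strong consistency of a plug-in covariance estimator for general smooth losses, using empirical process theory. He assumes a compact input space and a smooth kernel, so his theorem does not contain the one considered here. The later paper \cite{HLZ2} returns to the estimator in a framework that takes asymptotic normality from \cite{Hable1}.

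Our ingredients also have precedents. That strict differentiability implies a local Lipschitz bound is standard in nonsmooth analysis \cite[Section 2.2]{Clarke}. Bounding a remainder by resampling one observation is a standard use of \cite{ES,Steele}. Inequality \eqref{eq:twice} below is a discrete, dual form of the fact that functions of bounded Hardy--Krause variation form an algebra; see, e.g., \cite{Chistyakov}. We have not seen these ingredients combined to prove the present theorem.

\section{Statistical Framework}\label{sec:framework}

Let $z_i=(x_i,y_i)$, $i\ge1$, be i.i.d.\ with distribution $\pi$ on $\mathcal X\times\mathcal Y\subset\mathbb R^{d}\times\mathbb R$, and let $\pi_n=\frac1n\sum_{i=1}^n\delta_{z_i}$. For a finite signed measure $\mu$, write $\mu f=\int f\,d\mu$, and write $f\cdot\mu$ for the measure with density $f$ with respect to $\mu$. The metric $\rho_\infty$ is induced by the norm
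\[
\|\mu\|=\sup_A|\mu(A)|,
\]
where $A$ ranges over the lower orthants $\prod_k(-\infty,a_k]$. The total mass of $\mu$ is at most $\|\mu\|$ in absolute value. An intersection of two orthants is an orthant, so
\begin{equation}\label{eq:orthant}
\|1_A\cdot\mu\|\le\|\mu\|\qquad\text{for every orthant }A.
\end{equation}

\medskip\noindent\textbf{Functionals.}
A statistical functional is a real function $T$ on a convex set $\cP$ of distributions that contains $\pi$ and the point masses. As usual, all statistics are taken to be measurable. The influence function is
\[
IF(z;T,P)=\lim_{\varepsilon\downarrow0}\frac{T(P+\varepsilon(\delta_z-P))-T(P)}{\varepsilon}.
\]
Let $\mathcal D$ be the linear span of the differences of elements of $\cP$. The functional $T$ is \emph{continuously $\rho_\infty$-Hadamard differentiable} at $P$ (cf.\ \cite{Shao,ShaoTu}) if there is a linear map $L_P:\mathcal D\to\mathbb R$ such that
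\begin{equation}\label{eq:had}
\frac{T(P_j+t_jD_j)-T(P_j)}{t_j}-L_P(D_j)\to0
\end{equation}
whenever $0<t_j\to0$, $\|P_j-P\|\to0$, $\|D_j-D\|\to0$ for some $D\in\mathcal D$, and $P_j,\,P_j+t_jD_j\in\cP$. In that case $IF(z;T,P)=L_P(\delta_z-P)$. Some authors also require $L_P$ to be continuous. We do not, so both conventions are covered.

\medskip\noindent\textbf{The Predictor.}
Fix a test point $x_0$ and $\lambda>0$. Let $K$ be a positive semidefinite kernel with reproducing kernel Hilbert space $\mathcal H$, and let $h_0$ be a function on $\mathcal X$. In \cite{HLZ}, $K$ is the NTK and $h_0$ is the mean output of the untrained network. The trained network, averaged over its initialization, is modeled by
\begin{equation}\label{eq:ridge}
\bar h(P;\cdot)=h_0+g_P,\qquad
g_P=\operatorname*{arg\,min}_{g\in\mathcal H}\int(y-h_0(x)-g(x))^2\,dP(x,y)+\lambda\|g\|_{\mathcal H}^2 .
\end{equation}
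The functional of interest is $T(P)=\bar h(P;x_0)$. Its value $T(\pi)$ is written $h_{\theta^*}(x_0)$ in \cite{HLZ}. We let $\bm K=(K(x_i,x_j))_{i,j\le n}$, and $f(\bm x)=(f(x_1),\dots,f(x_n))^T$ for any function $f$.

\medskip\noindent\textbf{Classical Tools.}
The Glivenko--Cantelli theorem states that $\|\pi_n-\pi\|\to0$ a.s. The Efron--Stein inequality \cite{ES,Steele} states that a square-integrable symmetric statistic $f$ satisfies
\begin{equation}\label{eq:ES}
\Var f(z_1,\dots,z_n)\le\frac n2\,\E\big[(f(z_1',z_2,\dots,z_n)-f(z_1,z_2,\dots,z_n))^2\big],
\end{equation}
where $z_1'\sim\pi$ is independent of the data.

\section{Challenges in the Existing Proof}

The proof in \cite{HLZ} has three demanding steps. First, it imports an operator formula for the influence function from \cite{DHS,CS}, and solves two operator equations to put it in matrix form. Second, it finds the limit of $n\Var T(\pi_n)$ from the central limit theorem for Hadamard differentiable functionals. That theorem rests on the functional delta method and on weak convergence of the multivariate empirical process.

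Third, it must average the squared empirical influence function over the same sample that defines it. For this it asserts convergence of the influence functions uniformly in $z$. However, \eqref{eq:had} gives uniformity over compact sets of directions, and an infinite family of point masses is not relatively compact for $\|\cdot\|$. Section \ref{sec:example} shows that the uniform statement can fail under \eqref{eq:had}. This step therefore needs either a stronger definition or a further argument about the particular functional.

\section{Influence Function Method}

\subsection{Computing the Influence Function}

\begin{theorem}[{\cite[Theorem 4.1]{HLZ}}]\label{thm:formula}
Let $T(P)=\bar h(P;x_0)$. For every $z=(z_x,z_y)$,
\[
IF(z;T,\pi_n)=K(x_0,\bm x)^T(\bm K+\lambda n\bm I)^{-1}M_z(\bm x)-M_z(x_0),
\]
where $M_z(x)=\bar h(\pi_n;x)-h_0(x)-\frac1\lambda\big(z_y-\bar h(\pi_n;z_x)\big)K(z_x,x)$.
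\end{theorem}

The first term on the right is the ridge regression fit to the labels $M_z(x_i)$. This suggests the proof: the derivative of the ridge equation is again a ridge equation, with these labels.

\subsection{Estimating Data Variance}

Let $\phi=IF(\cdot\,;T,\pi)$ and $\sigma^2=\pi\phi^2$. The estimator of $\Var T(\pi_n)$ is $\hat\sigma_n^2/n$, where
\[
\hat\sigma_n^2=\frac1n\sum_{i=1}^nIF^2(z_i;T,\pi_n).
\]

\begin{theorem}[{\cite[Theorem 4.2]{HLZ}}]\label{thm:consistency}
Let $T$ be any statistical functional that is continuously $\rho_\infty$-Hadamard differentiable at $\pi$ and at each $\pi_n$, and for which the sequence $n(T(\pi_n)-T(\pi))^2$ is uniformly integrable. Then $n\Var T(\pi_n)\to\sigma^2$ and $\hat\sigma_n^2\to\sigma^2$ a.s. In particular,
\[
\lim_{n\to\infty}\big|\hat\sigma_n^2-n\Var T(\pi_n)\big|=0\quad\text{a.s.}
\]
\end{theorem}

The choice $T(P)=\bar h(P;x_0)$ gives the statement in \cite{HLZ}. No boundedness of the kernel or of the data is assumed. Like the proof in \cite{HLZ}, ours uses the customary properties
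\begin{equation}\label{eq:moments}
\pi\phi=0,\qquad \sigma^2<\infty .
\end{equation}
They are taken for granted there. Section \ref{sec:moments} checks that they follow from the hypotheses.

Both limits in Theorem \ref{thm:consistency} are elementary for a linear functional. We therefore study the linearization error
\begin{equation}\label{eq:R}
R(P)=T(P)-T(\pi)-L_\pi(P-\pi),\qquad\text{so that}\qquad T(\pi_n)-T(\pi)=\pi_n\phi+R(\pi_n).
\end{equation}
It is Lipschitz near $\pi$. Changing one observation changes $R(\pi_n)$ by $o(1/n)$, which gives the first limit. For the second, the Lipschitz bound lets us replace the average over all $n$ observations by an average over the first $m$, with $m$ fixed. Convergence at these $m$ points is then enough. The proofs are in Section \ref{sec:proofs}.

\section{Summary and Comparison of Proofs}

The three demanding steps of the existing proof are replaced as follows:\\
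a) Closed form: One differentiation of a finite linear system replaces the imported operator formula and the two operator equations.\\
b) Limit of the variance: The Efron--Stein inequality and bounded convergence replace the functional delta method and the weak convergence theory behind it. No rate for $\|\pi_n-\pi\|$ is needed.\\
c) Limit of the estimator: The one-line inequality \eqref{eq:twice} replaces uniform convergence in $z$.

\section{Concluding Remarks}

We have proved the influence function theorem of \cite{HLZ} under its original hypotheses, using only linear algebra, laws of large numbers and one variance inequality. At the empirical distributions, the proof needs only a linear directional derivative. As in \cite{HLZ}, the identification of the averaged network with \eqref{eq:ridge} is a modeling assumption, and the differentiability hypothesis must be checked in each application.

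\appendix
\section*{Appendices}

Section \ref{sec:other} recalls the remaining theorems of \cite{HLZ}. Section \ref{sec:proofs} proves Theorems \ref{thm:formula} and \ref{thm:consistency}. Section \ref{sec:more} examines two points that the original proof takes for granted.

\section{Other Results on Epistemic Variance}\label{sec:other}

This section uses the notation of \cite{HLZ}. Its arguments are essentially theirs, and nothing else here depends on it.

Write the $i$-th trained network at $x_0$ as $\bar h+\epsilon_i$, where $\bar h$ is its conditional mean given the data. The $\epsilon_i$ are conditionally i.i.d.\ and centered, so $\bar h,\epsilon_1,\epsilon_2,\dots$ are uncorrelated. An ensemble of $m'$ networks thus has variance $\Var\bar h+\E[\epsilon_1^2]/m'$, which is \cite[Theorem 3.2]{HLZ}. With constant procedural bias, the model, data and procedural errors equal $0$, $\bar h$ and $\epsilon_1$ up to additive constants, which gives \cite[Theorem 3.1]{HLZ}.

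For batching, put $\nu^2=\sigma^2/n+\tau^2/m'$. The Gaussian expansion assumed in \cite{HLZ}, with its error read as $o_p(\nu)$, says that the $m'$ batched predictors, shifted by a common constant and divided by $\sqrt{m'}\nu$, converge in distribution to independent standard normals. Their sample variance $S^2/(m'\nu^2)$ therefore converges in distribution to $\chi^2_{m'-1}/(m'-1)$. This gives \cite[Theorem 5.1]{HLZ}.

\section{Proofs}\label{sec:proofs}

\begin{proof}[Proof of Theorem \ref{thm:formula}]
For finitely supported $P$, the strongly convex quadratic in \eqref{eq:ridge} is minimized where its gradient vanishes:
\begin{equation}\label{eq:normal}
\lambda g_P=\int\big(y-h_0(x)-g_P(x)\big)K(x,\cdot)\,dP(x,y).
\end{equation}
Take $P=\pi_n+\varepsilon(\delta_z-\pi_n)$. Then \eqref{eq:normal} is a linear system on the span of $K(x_1,\cdot),\dots,K(x_n,\cdot),K(z_x,\cdot)$, with coefficients affine in $\varepsilon$. It is nonsingular, since its quadratic form is $\lambda\|g\|_{\mathcal H}^2+\int g(x)^2dP$. By Cramer's rule, $g_P$ has a derivative $u$ at $\varepsilon=0$, and $IF(z;T,\pi_n)=u(x_0)$. Differentiating \eqref{eq:normal}, and using \eqref{eq:normal} at $\pi_n$, gives
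\[
\lambda u=\underbrace{\big(z_y-\bar h(\pi_n;z_x)\big)K(z_x,\cdot)-\lambda g_{\pi_n}}_{=\,-\lambda M_z}-\frac1n\sum_{i=1}^nu(x_i)K(x_i,\cdot).
\]
That is, $u=\sum_i\alpha_iK(x_i,\cdot)-M_z$ with $\bm\alpha=-u(\bm x)/(\lambda n)$. Evaluation at $x_1,\dots,x_n$ gives $(\bm K+\lambda n\bm I)\bm\alpha=M_z(\bm x)$. Evaluation at $x_0$ then gives the formula.
\end{proof}

For Theorem \ref{thm:consistency}, note that in terms of the error $R$ of \eqref{eq:R}, condition \eqref{eq:had} at $\pi$ reads
\begin{equation}\label{eq:flat}
\frac{R(P_j+t_jD_j)-R(P_j)}{t_j}\to0\qquad(P_j\to\pi,\ D_j\to D,\ 0<t_j\to0).
\end{equation}
We use one consequence of it.

\begin{lemma}\label{lem:lip}
There are a constant $C$ and a $C$-Lipschitz functional $\tilde R$ on $\cP$ such that $\tilde R=R$ near $\pi$ and $|R-\tilde R|\le|R|$ everywhere.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:lip}]
For some $c,r>0$, the functional $R$ is $c$-Lipschitz on the ball of radius $r$ about $\pi$. Otherwise there would be $P_j,Q_j$ within $j^{-2}$ of $\pi$ with $|R(Q_j)-R(P_j)|>t_j:=j\|Q_j-P_j\|$. Here $0<t_j\le2/j$, and $D_j=(Q_j-P_j)/t_j$ has norm $1/j$. This contradicts \eqref{eq:flat} with $D=0$.

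Now let $\tilde R=\chi R$, with the cutoff $\chi(P)=\min\{1,(2-2\|P-\pi\|/r)_+\}$. If $\chi(P)\le\chi(Q)$, then
\[
|\tilde R(Q)-\tilde R(P)|\le\chi(P)\,|R(Q)-R(P)|+(\chi(Q)-\chi(P))\,|R(Q)|\le3c\,\|Q-P\|,
\]
because a nonzero term evaluates $R$ only inside the ball, where $|R|\le cr$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:consistency}]
\emph{Step 1: the variance.} Replacing $z_1$ by an independent copy $z_1'$ turns $\pi_n$ into $\pi_n+D/n$, where $D=\delta_{z_1'}-\delta_{z_1}$ does not depend on $n$ and $\|D\|\le1$. Let
\[
\Delta_n=n\big(\tilde R(\pi_n+D/n)-\tilde R(\pi_n)\big).
\]
Then $|\Delta_n|\le C$ by Lemma \ref{lem:lip}, and $\Delta_n\to0$ a.s.\ by Glivenko--Cantelli and \eqref{eq:flat}. By \eqref{eq:ES} and bounded convergence,
\begin{equation}\label{eq:var}
n\Var\tilde R(\pi_n)\le\tfrac12\,\E[\Delta_n^2]\to0 .
\end{equation}

It remains to remove the cutoff. The sequence $n(\pi_n\phi)^2$ is uniformly integrable. (Split $\phi$ into a bounded centered part, whose normalized sums have bounded fourth moments, and a centered part of arbitrarily small variance.) By \eqref{eq:R} and the hypothesis, $nR(\pi_n)^2$ is uniformly integrable too. It dominates $n(R(\pi_n)-\tilde R(\pi_n))^2$, which is a.s.\ zero for all large $n$, and whose expectation therefore tends to $0$. Together with \eqref{eq:var}, this gives $n\Var R(\pi_n)\to0$. Since $n\Var(\pi_n\phi)=\sigma^2$, the triangle inequality for standard deviations in \eqref{eq:R} yields $n\Var T(\pi_n)\to\sigma^2$.

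\emph{Step 2: the estimator.} Fix a sample path on which $\|\pi_n-\pi\|\to0$ and $\pi_n(\phi-\pi_n\phi)^2\to\sigma^2$. Almost every path qualifies. The derivative of $R$ at $\pi_n$ is $\ell_n=L_{\pi_n}-L_\pi$, and its influence function there is
\[
e_n(z)=\ell_n(\delta_z-\pi_n)=IF(z;T,\pi_n)-\big(\phi(z)-\pi_n\phi\big).
\]
By the triangle inequality in $L^2(\pi_n)$, it suffices to show that $\pi_ne_n^2\to0$.

First, $e_n(z)\to0$ for each fixed $z$. Indeed, choose $t_n\in(0,1/n)$ so that the difference quotient of $R$ at $\pi_n$, with step $t_n$ and direction $\delta_z-\pi_n$, is within $1/n$ of $e_n(z)$. These directions converge to $\delta_z-\pi$, so the quotient tends to $0$ by \eqref{eq:flat}.

Next, let $n$ be so large that $R=\tilde R$ near $\pi_n$. Let $\mu$ be any signed measure on $\{z_1,\dots,z_n\}$, with total mass $s$. For small $t>0$, the measure $\pi_n+t(\mu-s\pi_n)$ is a probability distribution on the sample. The Lipschitz bound therefore gives
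\[
|\mu e_n|=|\ell_n(\mu-s\pi_n)|\le C\|\mu-s\pi_n\|\le2C\|\mu\| .
\]
Apply this to $e_n\cdot\mu$, and then to $1_A\cdot\mu$ for each orthant $A$. By \eqref{eq:orthant},
\begin{equation}\label{eq:twice}
|\mu e_n^2|\le2C\,\|e_n\cdot\mu\|=2C\sup_A\big|(1_A\cdot\mu)e_n\big|\le4C^2\|\mu\| .
\end{equation}
With $\mu=\pi_n-\pi_m$ and $m\le n$, we obtain
\[
\pi_ne_n^2\le\frac1m\sum_{i=1}^me_n(z_i)^2+4C^2\|\pi_n-\pi_m\| .
\]
As $n\to\infty$ with $m$ fixed, the right side tends to $4C^2\|\pi-\pi_m\|$. Letting $m\to\infty$ finishes the proof.
\end{proof}

\section{The Hypotheses: Further Details}\label{sec:more}

\subsection{Moments of the Influence Function}\label{sec:moments}

We check that \eqref{eq:moments} is not an extra assumption. Lemma \ref{lem:lip} and \eqref{eq:var} were proved without it. They show that $\sqrt nR(\pi_n)-a_n\to0$ in probability, where $a_n=\sqrt n\,\E\tilde R(\pi_n)$. Uniform integrability makes $\sqrt n(T(\pi_n)-T(\pi))$ tight, so $\sqrt n\,\pi_n\phi+a_n$ is tight by \eqref{eq:R}.

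Finite variance now follows by a classical argument. Put $\xi=\phi(z_1)-\phi(z_2)$. The characteristic function of $\sqrt n\,\pi_n\phi+a_n$ at $t$ has squared modulus $(\E\cos(t\xi/\sqrt n))^n$. By tightness, for some $t>0$ this is at least $1/2$ for all $n$. Hence $n\,\E[1-\cos(t\xi/\sqrt n)]\le\log2$. Fatou's lemma gives $\E\xi^2<\infty$, and so $\sigma^2<\infty$.

Finally, $\pi_n\phi=T(\pi_n)-T(\pi)-R(\pi_n)\to0$ in probability, so $\pi\phi=0$ by the law of large numbers.

\subsection{Failure of Uniform Convergence}\label{sec:example}

In our notation, the proof in \cite{HLZ} passes through $\sup_z|e_n(z)|\to0$. The following example shows that this does not follow from the hypotheses of Theorem \ref{thm:consistency} for a general functional. It makes no claim about the particular functional \eqref{eq:ridge}, and our proofs do not use it.

Let $\mathcal X$ be a single point and $\mathcal Y=\{-1,0,1,2,\dots\}$, and let $\pi$ be uniform on $\{-1,0\}$. Let $b$ be a smooth function with $b(t)=1$ for $1\le|t|\le2$, and $b(t)=0$ unless $\frac12<|t|<4$. With $q=P\{0\}-\frac12$, define
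\[
T(P)=\sum_{k\ge1}4^{-k}\,b(2^kq)\sin\big(4^kP\{k\}\big).
\]
At most three terms are nonzero, each with $2^{-k}<2|q|$, so $T(P)=O(q^2)$. The directional derivative is therefore, also when $q=0$,
\[
L_P(D)=\sum_{k\ge1}\Big[b(2^kq)\cos\big(4^kP\{k\}\big)D\{k\}+2^{-k}b'(2^kq)\sin\big(4^kP\{k\}\big)D\{0\}\Big].
\]
Since $|D\{k\}|\le2\|D\|$, the maps $L_P$ are uniformly bounded. For fixed $D$, the value $L_P(D)$ is continuous in $P$; at $q=0$ this holds because $D\{k\}\to0$ as $k\to\infty$. The mean value theorem now gives \eqref{eq:had} at every $P$. Uniform integrability holds because $T(\pi_n)=T(\pi)=0$.

Here $\phi\equiv0$. For odd $n$, however, $P=\pi_n$ has $0<|q|\le\frac12$, so $1\le2^k|q|\le2$ for some $k\ge1$. For this $k$ we have $e_n(k)=IF(k;T,\pi_n)=1$.

\end{document}
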